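\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\Jt}{J_{\mathrm{task}}}
\newcommand{\gt}{g_{\mathrm{task}}}
\newcommand{\gr}{g_{\mathrm{risk}}}
\newcommand{\et}{\epsilon_{\mathrm{task}}}
\newcommand{\er}{\epsilon_{\mathrm{risk}}}
\newcommand{\eb}{\epsilon_{\mathrm{bias}}}
\newcommand{\Lt}{L_{\mathrm{task}}}
\newcommand{\Lr}{L_{\mathrm{risk}}}
\newcommand{\crk}{c_{\mathrm{risk}}}
\newcommand{\Kin}{K_{\mathrm{in}}}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Log-Risk Safe Policy Learning With Tight Finite-Step Improvement Guarantees}
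\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safe reinforcement learning often calls for a risk tolerance far smaller than the accuracy needed on the task.
Hao, Liu, and Xu proved that their cone-constrained method keeps the risk within $\er$ of its minimum after finitely many steps and then finds an $\et$-stationary policy. Their bound has order $\epsilon^{-6}$ when both tolerances equal $\epsilon$.
We give a method that reaches the same conclusions with $O(\et^{-2}+\et^{-1}\log^3(2/\er))$ exact first-order evaluations, provided that the log-policy has sub-exponential derivatives and the policy class comes within $\er^2$ of the least possible risk.
The dependence on the risk tolerance thus falls from polynomial to polylogarithmic, and the leading term is that of unconstrained optimization.
The proof rests on a double-logarithmic transform of the excess risk, whose Hessian is a bounded matrix plus a positive semidefinite part that can be learned from gradients.
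For every larger approximation error $\beta$, the leading term is multiplied by $\log(2/\beta)/\log(1+\er/\beta)$. A lower bound for deterministic methods matches the leading term in all cases.
\end{abstract}

\section{Introduction}

A controller trained by reinforcement learning (RL) for a safety-critical system has two objectives with different standards of accuracy. A moderately accurate solution of the task is usually acceptable, while constraint violations must be very rare. A convergence guarantee for safe RL should therefore depend weakly on the risk tolerance.

Hao, Liu, and Xu~\cite{hao} measure long-horizon risk by the Constraint Aggregation Function (CAF) and optimize it together with the return by Cone-Constrained Policy Optimization (CCPO). Their main result \cite[Theorem~3]{hao} assumes smoothness and gradient domination of the risk. It shows that CCPO enters a region of $\er$-minimal risk, stays there, and visits an $\et$-stationary point. With the best parameters that the theorem permits, the iteration bound has order
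\begin{equation}\label{eq:old}
\er^{-3}\,\et^{-2}\big/\min\{\er,\et\}.
\end{equation}

Any polynomial dependence on $1/\er$ is costly here. The CAF discounts a violation at time $T$ by $\gamma^T$, so it certifies safety over $T$ steps only when $\er$ is exponentially small in $T$.

This paper determines when the polynomial dependence can be removed. The answer is governed by how closely the policy class approximates the safest policy. When the approximation is good, the risk tolerance affects only a lower-order term, and only through its logarithm.

\subsection{Related Work}

The CAF extends the constraint decay function of~\cite{yang}. CCPO is one of several methods that project conflicting gradients before combining them~\cite{yu,gu}.

Its guarantee is a form of nonconvex simple bilevel optimization. Cao \emph{et al.}~\cite{cao} analyzed the dynamic barrier method~\cite{gong} for that problem. In our unsquared norms and under gradient domination, their bound is $O(\epsilon^{-4})$ for $\er=\et=\epsilon$. Later work treats stochastic gradients~\cite{ahmadi,cortild} and convex composite lower levels~\cite{merchav}. These general bounds are polynomial in the inverse lower-level tolerance.

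For a single objective, curvature that vanishes near the optimum is known to speed up convergence. Mei \emph{et al.}~\cite{mei21} used this effect for tabular softmax policies. Vaswani and Babanezhad~\cite{vaswani} showed that Armijo line search exploits a Hessian bound proportional to the objective value. The analysis of our first phase follows their idea. We derive such a bound, up to logarithms, for general policies on general state spaces. A similar logarithmic loss appears in Hamilton's gradient estimate for the heat equation~\cite{hamilton}.

Our second phase draws on established tools. Its subproblem combines an exact penalty in a trust region~\cite{fletcher} with a convex upper model of the constraint~\cite{auslender}. Its curvature estimate is a projected Broyden update~\cite{broyden}. We bound the number of updates by a Frobenius-norm potential, as in the online-learning analyses of~\cite{jiang23,jiang25}.

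The nearest results are \cite{hao} and \cite{cao} for the two-objective guarantee and \cite{vaswani} for risk minimization alone. To our knowledge, no earlier result obtains task stationarity at near-minimal risk, for general policy classes, at a cost polylogarithmic in $1/\er$.

\subsection{Summary of Results}

First, we study the transform $-\log\log(C/v)$, where $v$ is a slightly shifted excess risk and $C$ is a constant. It is Lipschitz and weakly convex with constants that do not depend on the risk level. Its remaining curvature is positive semidefinite and has only logarithmic trace, in any dimension (Theorem~\ref{thm:geometry}).

Second, we introduce Log-Risk Policy Optimization (LRPO), which learns this curvature from gradient differences. After an initial risk-descent phase, every policy change raises the return, and every evaluated policy lies in the prescribed risk region.

Third, we prove that LRPO stops at an $\et$-stationary policy after
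\begin{equation}\label{eq:new}
O\bigl(\Gamma\et^{-2}+\ell^3\et^{-1}+\Gamma\ell^2\bigr),\qquad \ell=O(\log(2/\er)),
\end{equation}
iterations (Theorem~\ref{thm:main}). The factor $\Gamma$, defined in \eqref{eq:Gamma}, depends on the approximation error of the policy class and is at most $3$ when that error is at most $\er^2$. The error is zero for tabular softmax policies, the example given in~\cite{hao} for gradient domination (Proposition~\ref{prop:softmax}).

Finally, we show that every deterministic first-order method needs $\Omega(\Gamma\et^{-2})$ evaluations (Theorem~\ref{thm:lower}). Hence \eqref{eq:new} is optimal whenever $\et\le\ell^{-3}$. Table~\ref{tab:rates} compares the rates. The bound \eqref{eq:new} uses a condition on the policy that is stronger than smoothness of the two objectives. Remark~\ref{rem:smooth} gives the improvement of \eqref{eq:old} that holds without it.

\begin{table}[t]
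\centering
\caption{Evaluations for $\er=\et=\epsilon$ under gradient domination}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
Result & Setting & Bound\\
\midrule
CCPO \cite{hao} & smooth objectives & $O(\epsilon^{-6})$\\
Cao \emph{et al.} \cite{cao} & smooth objectives & $O(\epsilon^{-4})$\\
Remark~\ref{rem:smooth} & smooth objectives & $O(\epsilon^{-3})$\\
\midrule
Theorems~\ref{thm:main}, \ref{thm:lower} & $\eb\le\epsilon^2$ & $\Theta(\epsilon^{-2})$\\
(regular policies) & $\eb=\epsilon$ & $\Theta(\epsilon^{-2}\log(2/\epsilon))$\\
 & $\eb=\beta\ge\epsilon$ & $\Theta(\epsilon^{-3}\beta\log(2/\beta))$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prelim} sets up the problem and Section~\ref{sec:method} constructs LRPO. Sections~\ref{sec:theory} and~\ref{sec:lower} give the upper and lower bounds, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

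\section{Safe Reinforcement Learning and Excess Risk}
\label{sec:prelim}

\subsection{Preliminaries: Notation and Problem Setup}

We use the model of~\cite{hao}. A Markov decision process (MDP) has Borel state and action spaces $\mathcal X$ and $\mathcal U$, dynamics $x_{t+1}=f(x_t,u_t)$, reward $r$, discount factor $\gamma\in(0,1)$, and initial distribution $\rho_0$. The unsafety signal $s:\mathcal X\to[0,1)$ vanishes exactly on the safe states. The maps $f,r,s$ are Borel. For a policy $\pi_\theta$ with $\theta\in\mathbb R^p$, let $w_t\triangleq\prod_{j<t}(1-s(x_j))$ and
\[
\Jt(\theta)\triangleq\E\sum_{t\ge0}\gamma^tr(x_t,u_t),\quad
\cR(\theta)\triangleq\E\sum_{t\ge0}\gamma^tw_ts(x_t).
\]
Since $w_ts(x_t)=w_t-w_{t+1}$, the policy-level CAF $\cR$ takes values in $[0,1]$. Write $\gt\triangleq\nabla\Jt$ and $\gr\triangleq-\nabla\cR$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $[z]_+=\max\{z,0\}$. An \emph{evaluation} returns the exact values and gradients of $\Jt$ and $\cR$ at one point.

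\begin{assumption}[Regular policy class]\label{as:regular}
The policy has a positive Borel density $\pi_\theta(u\mid x)$ with respect to a fixed $\sigma$-finite measure, and this density is $C^2$ in $\theta$. For some $B\ge1$ and all $\theta,x$, the quantity
\[
\zeta_\theta(x,u)\triangleq\max\bigl\{\|\nabla\log\pi_\theta(u\mid x)\|,\|\nabla^2\log\pi_\theta(u\mid x)\|\bigr\}
\]
satisfies $\E_{u\sim\pi_\theta(\cdot\mid x)}e^{\zeta_\theta(x,u)/B}\le2$. In addition, $|r|\le r_{\max}$ and $\gt$ is $\Lt$-Lipschitz.
\end{assumption}

This is an exponential-moment version of the usual sufficient condition for smoothness of policy objectives~\cite{papini}. In particular, the Lipschitz property of $\gt$ follows from the other conditions and is listed to fix notation. The assumption covers softmax policies whose logits have bounded first and second derivatives. It also covers diagonal Gaussian policies whose means and log-variances have such derivatives and whose variances are bounded below. Our upper bounds need it only on an open set containing the segments from the iterates to their trial points.

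\begin{assumption}[Gradient domination]\label{as:dom}
There are $\crk>0$ and a set $\Theta\subseteq\mathbb R^p$, containing the Phase~I iterates of Algorithm~\ref{alg}, such that
\[
\|\gr(\theta)\|\ge\crk\bigl[\cR(\theta)-\cR^\star_\Theta\bigr],\qquad\theta\in\Theta,
\]
where $\cR^\star_\Theta\triangleq\inf_\Theta\cR$.
\end{assumption}

This is \cite[Assumption~3]{hao}, except that $\Theta$ need not be compact and need not contain the later iterates. As in that paper, the goal for tolerances $\er,\et\in(0,1]$ is a parameter with
\begin{gather}
\cR(\theta)\le\cR^\star_\Theta+\er,\label{eq:goalrisk}\\
\min_{\mu\ge0}\|\gt(\theta)+\mu\gr(\theta)\|\le\et.\label{eq:goaltask}
\end{gather}
Constants in $O(\cdot)$ depend only on $B$, $\gamma$, $r_{\max}$, $\crk$, and the Lipschitz constants.

\subsection{Excess Risk and Approximation Error}

Let $F^\star:\mathcal X\to[0,1]$ be the unique bounded solution of
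\[
F^\star(x)=s(x)+\gamma(1-s(x))\inf_uF^\star(f(x,u)).
\]
It exists by contraction. It is lower semianalytic, hence universally measurable \cite[Lemma~7.30, Prop.~7.47]{bertsekas}. Put $\cR^\star\triangleq\E F^\star(x_0)$ and define the \emph{excess risk} $\cE(\theta)\triangleq\cR(\theta)-\cR^\star$. The action gap
\[
a^\star(x,u)\triangleq s(x)+\gamma(1-s(x))F^\star(f(x,u))-F^\star(x)
\]
lies in $[0,1]$. The performance-difference identity~\cite{kakade} takes the following form for the CAF.

\begin{proposition}[Nonnegative representation]\label{prop:gap}
The variables $Y_t\triangleq\gamma^tw_ta^\star(x_t,u_t)$ satisfy $0\le Y_t\le\gamma^t$ and $\cE(\theta)=\sum_{t\ge0}\E Y_t\in[0,1]$.
\end{proposition}
\begin{IEEEproof}
We have
\[
Y_t=\gamma^tw_ts(x_t)+\gamma^{t+1}w_{t+1}F^\star(x_{t+1})-\gamma^tw_tF^\star(x_t).
\]
Sum over $t$ and take expectations.
\end{IEEEproof}

Let $\eb\in[0,1]$ be a known upper bound on the approximation error $\cR^\star_\Theta-\cR^\star$. The choice $\eb=1$ is always valid. Define
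\begin{equation}\label{eq:Gamma}
\beta\triangleq\max\{\eb,\er^2\},\qquad
\Gamma\triangleq\frac{\log(2/\beta)}{\log(1+\er/\beta)}.
\end{equation}
Then $\Gamma\ge1$, and $\Gamma\le3$ when $\eb\le\er^2$. For $\beta\ge\er$, the factor $\Gamma$ has order $\beta\log(2/\beta)/\er$.

\section{LRPO: Log-Risk Policy Optimization}
\label{sec:method}

We first describe the curvature of the risk on a double-logarithmic scale. We then design an update for functions with this structure and state the algorithm.

\subsection{Log-Risk Function}

Let $\nu\triangleq2B/(1-\gamma)$. For $v\in(0,3]$, define
\begin{gather*}
\Lambda(v)\triangleq\log\frac{64}{(1-\gamma)v},\qquad
\phi(v)\triangleq-\log\Lambda(v),\\
\cL(v)\triangleq2\nu^2v\Lambda(v)^2.
\end{gather*}
On this interval $\Lambda\ge3$, and both $\phi$ and $\cL$ are strictly increasing.

\begin{definition}[Curvature model]\label{def:model}
Let $\kappa>0$ and $C_0,C_1\ge0$, and put $\mathcal P\triangleq\{P=P^\top\succeq0:\|P\|_F\le C_0\}$. A $C^1$ function $U$ has a \emph{$(\kappa,C_0,C_1)$-model} if there is a map $M:\mathbb R^p\to\mathcal P$, $C_1$-Lipschitz in the Frobenius norm, such that
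\begin{equation}\label{eq:model}
\|\nabla U(\theta+d)-\nabla U(\theta)-M(\theta)d\|\le\kappa\|d\|
\end{equation}
whenever $C_1\|d\|\le\kappa$.
\end{definition}

The algorithm will not know $M$. Only $\kappa$ will enter the leading term of its cost.

\begin{theorem}[Geometry of the log-risk]\label{thm:geometry}
Suppose Assumption~\ref{as:regular} holds.

(i) If $v\in(0,3]$ and $\cE(\theta)\le v$, then $\|\nabla^2\cR(\theta)\|\le\cL(v)$.

(ii) Let $v_0\in(0,2]$ and $\ell\ge\Lambda(v_0)$. The function $U=\phi(\cE+v_0)$ is $\nu$-Lipschitz, satisfies $\nabla^2U\succeq-\nu I$, and has a model with
\begin{equation}\label{eq:constants}
\kappa=2\nu,\qquad C_0=\nu^2\ell,\qquad C_1=9\nu^3\ell^2.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:geometry}. To see why the transform helps, note that $\phi(\epsilon)-\phi(\epsilon^2)\to\log2$ as $\epsilon\to0$. After the excess risk has been reduced to order $\er^2$, the condition \eqref{eq:goalrisk} leaves a margin of constant width on the scale of $U$. A multiplier of constant size then suffices to enforce it.

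\subsection{Secant-Corrected Policy Update}
\label{sec:update}

Let $U$ have a $(\kappa,C_0,C_1)$-model, fix $\lambda>0$, and set
\begin{equation}\label{eq:sigma}
\sigma\triangleq\Lt+9\lambda\kappa+\frac{C_1\et}{2\kappa},\qquad
\Delta\triangleq\frac{\et}{2\sigma}.
\end{equation}
Then $C_1\Delta\le\kappa$, so \eqref{eq:model} holds for $\|d\|\le\Delta$. Given an iterate $\theta$ and a matrix $P\in\mathcal P$, form
\[
q(d)\triangleq\langle\nabla U(\theta),d\rangle+\tfrac12d^\top Pd+3\kappa\|d\|^2.
\]
The trial step $d$ solves the strongly concave problem
\begin{equation}\label{eq:step}
\max_{\|d\|\le\Delta}\ \langle\gt(\theta),d\rangle-\frac\sigma2\|d\|^2-\lambda[q(d)]_+.
\end{equation}
The set $\{q\le0\}$ is an ellipsoid inside the half-space of descent directions of $U$. It takes the place of the safety cone of~\cite{hao} and also accounts for curvature.

One evaluation at $\theta+d$ gives the secant residual
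\begin{equation}\label{eq:residual}
y\triangleq\nabla U(\theta+d)-\nabla U(\theta)-Pd.
\end{equation}
If $\|y\|\le3\kappa\|d\|$, the step is \emph{accepted}: we move to $\theta+d$ and keep $P$. Otherwise $d\ne0$ and the step is \emph{rejected}: we keep $\theta$ and set
\begin{equation}\label{eq:broyden}
P\leftarrow\Pi_{\mathcal P}\bigl(P+yd^\top/\|d\|^2\bigr),
\end{equation}
where $\Pi_{\mathcal P}$ is the Frobenius projection. The process starts with $P=0$ and stops after the first accepted step with $\|d\|<\Delta$.

\subsection{LRPO Algorithm}

Algorithm~\ref{alg} first lowers the risk with an adaptive step size and then applies the update above. Its constants are
\begin{equation}\label{eq:params}
\begin{gathered}
\epsilon_0\triangleq\tfrac14\min\{\beta,\er\},\quad
\ell\triangleq\Lambda(\epsilon_0),\quad
D\triangleq\frac{2r_{\max}}{1-\gamma}+1,\\
\omega\triangleq\phi(\beta+\er)-\phi(\beta+2\epsilon_0),\qquad
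\lambda\triangleq2D/\omega,
\end{gathered}
\end{equation}
together with \eqref{eq:constants} and \eqref{eq:sigma}. The number $D$ bounds the range of $\Jt$. Since $\epsilon_0\ge\er^2/4$, we have $\ell=O(\log(2/\er))$.

Each pass through either loop is one iteration and costs one evaluation. We write $\theta_k$ for the iterate after $k$ iterations, $\Kin$ for the length of Phase~I, and $k^\star$ for the total length. Neither $\cR^\star$ nor $\cR^\star_\Theta$ is an input.

\begin{algorithm}[t]
\caption{\textsc{LRPO}}\label{alg}
\begin{algorithmic}[1]
\State $\theta\gets\theta_0$, $\eta\gets\eta_0\triangleq1/\cL(3)$
\While{$\|\gr(\theta)\|>\crk\epsilon_0$}\Comment{Phase I}
\State $\theta'\gets\theta+\eta\gr(\theta)$
\If{$\cR(\theta')\le\cR(\theta)-\frac\eta2\|\gr(\theta)\|^2$}
\State $\theta\gets\theta'$, $\eta\gets2\eta$
\Else
\State $\eta\gets\eta/2$
\EndIf
\EndWhile
\State $U(\cdot)\gets\phi\bigl(\cR(\cdot)-\cR(\theta_{\Kin})+\beta+2\epsilon_0\bigr)$, $P\gets0$
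\Loop\Comment{Phase II}
\State Compute $d$ by \eqref{eq:step} and $y$ by \eqref{eq:residual}.
\If{$\|y\|\le3\kappa\|d\|$}
\State $\theta\gets\theta+d$. If $\|d\|<\Delta$, \Return $\theta$.
\Else
\State Update $P$ by \eqref{eq:broyden}.
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Finite-Step Improvement Guarantees for Log-Risk Updates}
\label{sec:theory}

Section~\ref{sec:single} analyzes the update for any function $U$ with a curvature model. Section~\ref{sec:main} applies the results to the log-risk.

\subsection{Improvement Properties of the Update}
\label{sec:single}

\begin{proposition}[Accepted steps]\label{prop:step}
Suppose $\gt$ is $\Lt$-Lipschitz, and let $\theta^+=\theta+d$ be an accepted step of Section~\ref{sec:update}.

(i) The return satisfies
\[
\Jt(\theta^+)-\Jt(\theta)\ge\tfrac\sigma2\|d\|^2+\lambda[U(\theta^+)-U(\theta)]_+.
\]

(ii) If $d\ne0$ and $\|\nabla U(\theta)\|\ge\|\gt(\theta)\|/\lambda+(C_0+6\kappa)\Delta$, then $U(\theta^+)<U(\theta)$.

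(iii) If $\|d\|<\Delta$, then $\|\gt(\theta^+)-\mu\nabla U(\theta^+)\|\le\et$ for some $\mu\in[0,\lambda]$.
\end{proposition}

By part (i), any rise in $U$ comes with a proportional gain in return. Part (ii) gives simultaneous improvement of both objectives unless the risk gradient is small. CCPO likewise allows the risk to rise when its gradient falls below a threshold.

\begin{proposition}[Number of trial steps]\label{prop:count}
Suppose also that $\Jt$ varies by at most $D$. Along the process of Section~\ref{sec:update}, $U$ never exceeds its initial value by more than $D/\lambda$. The number of trial steps is at most
\begin{multline}\label{eq:count}
1+\frac{8D(\Lt+9\lambda\kappa)}{\et^2}+\frac{4DC_1}{\kappa\et}\\
+\frac{C_0^2+16C_0C_1D/\et}{3\kappa^2}.
\end{multline}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:update}. The iterates travel a total distance of only $O(1/\et)$. This limits the drift of $M$ and keeps $C_0$ and $C_1$ out of the leading term.

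\subsection{Risk Retention and Task Stationarity}
\label{sec:main}

\begin{theorem}[Finite-step guarantee]\label{thm:main}
Suppose Assumptions~\ref{as:regular} and~\ref{as:dom} hold, and let $\er,\et\in(0,1]$. Then Algorithm~\ref{alg} terminates, with
\begin{align}
\Kin&\le4\ell+\frac{128\nu^2\ell^2(\ell+6\Gamma)}{\crk^2},\label{eq:Kin}\\
k^\star-\Kin&\le\frac{8D\bigl(\Lt+180\nu D\Lambda(1)\Gamma\bigr)}{\et^2}+\frac{16D\nu^3\ell^3}{\et}.\label{eq:kstar}
\end{align}
Every iterate $\theta_k$ with $k\ge\Kin$ satisfies \eqref{eq:goalrisk}, as does every trial point of Phase~II. The return increases strictly whenever the iterate changes in Phase~II. The output $\theta_{k^\star}$ satisfies \eqref{eq:goaltask}.

In particular, if $\eb\le\er^2$, then
\[
k^\star=O\bigl(\et^{-2}+\et^{-1}\log^3(2/\er)\bigr).
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof. The next result verifies the hypotheses with $\eb=0$ for tabular policies.

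\begin{proposition}[Tabular softmax policies]\label{prop:softmax}
Let $\mathcal X$ and $\mathcal U$ be finite, let $\rho_0$ have full support, and let $\pi_\theta(u\mid x)\propto e^{\theta(x,u)}$. Assumption~\ref{as:regular} holds with $B=3$. For every $\theta_0$, Assumption~\ref{as:dom} holds with $\cR^\star_\Theta=\cR^\star$ and a constant $\crk>0$ that does not depend on the tolerances.
\end{proposition}

The proof, in Appendix~\ref{app:softmax}, adapts arguments of \cite{agarwal,mei20,liu} to the CAF and to unbounded step sizes. The constant $\crk$ depends on the MDP and on $\theta_0$, and it can be very small.

\begin{remark}[Safety horizon]
Along every trajectory,
\[
\sum_{t\le T}\gamma^tw_ts(x_t)\ge\gamma^T(1-w_{T+1})\ge\gamma^T\max_{t\le T}s(x_t).
\]
Suppose $\cR^\star_\Theta=0$, and take $\eb=0$ and $\er=\delta\bar s\gamma^T$ with $\delta,\bar s\in(0,1)$. By Markov's inequality, a policy satisfying \eqref{eq:goalrisk} reaches unsafety $\bar s$ by time $T$ with probability at most $\delta$. The cost of this guarantee is cubic in $T$ by Theorem~\ref{thm:main}, whereas \eqref{eq:old} is exponential in $T$.
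\end{remark}

\begin{remark}[A matrix-free variant]
LRPO stores a $p\times p$ matrix, and our bounds do not count the linear algebra. By Appendix~\ref{app:geometry}, $\|\nabla^2U\|\le\nu+\nu^2\ell$, so $U$ also has a $(\nu+\nu^2\ell,0,0)$-model. With these constants $P$ stays zero, and each step is a nonnegative combination of $\gt$ and $\gr$, as in CCPO. Proposition~\ref{prop:count} then bounds Phase~II by $O(\Gamma\ell\et^{-2})$ iterations.
\end{remark}

\begin{remark}[Smooth objectives only]\label{rem:smooth}
Assume only the hypotheses of \cite[Theorem~3]{hao}: bounded rewards, Lipschitz gradients and gradient domination on $\Theta$, and update segments that stay in $\Theta$. Let $\Lr$ be the Lipschitz constant of $\gr$. Run Phase~I with $\epsilon_0=\er/2$ and the fixed step $1/\Lr$. In the notation of Appendix~\ref{app:main}, a step at level $j$ lowers the risk by at least $\crk^2\tau_j^2/(8\Lr)$, so $\Kin\le32\Lr/(\crk^2\er)$. Run Phase~II with $\lambda=2D/\er$ and $U=\cR$, which has an $(\Lr,0,0)$-model. Propositions~\ref{prop:step} and~\ref{prop:count} give \eqref{eq:goalrisk} for all $k\ge\Kin$, and \eqref{eq:goaltask} after $O(\er^{-1}\et^{-2})$ iterations in total. This improves \eqref{eq:old} under the same hypotheses, although it is the order one expects from a warm-started penalty method.
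\end{remark}

\section{A Matching Lower Bound}
\label{sec:lower}

A \emph{deterministic first-order method} starts at $\theta_0=0$ and chooses each query as a function of the earlier evaluations. It may know the dimension and all constants in the assumptions, but it has no other access to the MDP or the parameterization. Its output counts as a query.

\begin{theorem}[Optimality of the leading term]\label{thm:lower}
There are absolute constants $B\ge1$ and $c_{\mathrm{lb}}>0$ with the following property. Let $\er\in(0,1]$, $\eb\in[0,1]$, and $\et\in(0,1/20]$. For every deterministic first-order method, there are a finite MDP with $\gamma=1/2$ and a policy class such that:

(i) Assumptions~\ref{as:regular} and~\ref{as:dom} hold with $r_{\max}=\Lt=\crk=1$, where $\Theta$ is a sublevel set of $\cR$ containing $\theta_0$, and $\cR^\star_\Theta-\cR^\star\le\eb$;

(ii) none of the first $\lfloor c_{\mathrm{lb}}\Gamma\et^{-2}\rfloor$ queries satisfies both \eqref{eq:goalrisk} and \eqref{eq:goaltask}.
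\end{theorem}

Appendix~\ref{app:lower} proves this by placing the hard function of Carmon \emph{et al.}~\cite{carmon} in the boundary of the risk region. A violation requires about $\log(2/\beta)$ consecutive unsafe choices, and their curvatures add up. This produces the logarithm in the numerator of $\Gamma$.

When $\et\le\ell^{-3}$, the last two terms of \eqref{eq:new} are dominated by the first. The deterministic evaluation complexity is then $\Theta(\Gamma\et^{-2})$ for every value of $\eb$. In particular, polylogarithmic dependence on $1/\er$ is impossible when the approximation error is a fixed positive constant.

\section{Conclusion}
\label{sec:conclusion}

The excess CAF risk is an expectation of nonnegative terms, and this forces its derivatives to shrink with its value. LRPO uses this fact to keep the risk near its minimum while improving the return. For regular policy classes with small approximation error, it reaches stationarity at the unconstrained rate, up to a lower-order term that is polylogarithmic in $1/\er$. For larger errors, the additional factor $\Gamma$ is necessary and sufficient.

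Like the guarantee in~\cite{hao}, ours uses exact evaluations and certifies first-order stationarity of the task. We have not addressed sampled gradients, lower bounds for randomized methods, or the best power of the logarithm.

\appendices

\section{Proof of Theorem~\ref{thm:geometry}}
\label{app:geometry}

We bound moments of the trajectory score weighted by $Y_t$, express the derivatives of $\cR$ through these moments, and apply the chain rule. Let
\[
S_t\triangleq\sum_{j\le t}\nabla\log\pi_\theta(u_j\mid x_j),\qquad
Z_t\triangleq\sum_{j\le t}\zeta_\theta(x_j,u_j),
\]
and $W_t\triangleq\nabla S_t$. Then $\|S_t\|\le Z_t$ and $\|W_t\|\le Z_t$.

\begin{IEEEproof}
\emph{Step 1: Bound the weighted moments.}
Put $\bar B=B/(1-\gamma)=\nu/2$. Jensen's inequality gives $\E_ue^{\zeta_\theta(x,u)/\bar B}\le2^{1-\gamma}$ for every $x$. Successive conditioning then gives $\E e^{Z_t/\bar B}\le2^{(1-\gamma)(t+1)}$. Since
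\[
\gamma2^{1-\gamma}\le e^{-0.3(1-\gamma)}\le1-(1-\gamma)/4,
\]
we obtain
\begin{equation}\label{eq:mgf}
\sum_{t\ge0}\gamma^t\,\E e^{Z_t/\bar B}\le\frac8{1-\gamma},
\end{equation}
and the series converges uniformly in $\theta$.

Fix $v\in(0,3]$ with $\cE(\theta)\le v$. Write $\Lambda=\Lambda(v)$ and $X=\nu\Lambda\ge6$. For $i\in\{1,2,3\}$, the function $z^ie^{-z}$ decreases on $[3,\infty)$. Hence $z^i\le\Lambda^i(1+e^{z-\Lambda})$ for all $z\ge0$. Apply this with $z=Z_t/\bar B$. Proposition~\ref{prop:gap} and \eqref{eq:mgf} yield
\begin{equation}\label{eq:moments}
\sum_t\E[Y_tZ_t^i]\le(\bar B\Lambda)^i\Bigl(\cE(\theta)+\frac v8\Bigr)\le vX^i.
\end{equation}

\emph{Step 2: Differentiate the risk.}
The variable $Y_t$ is a function of $(x_0,u_0,\dots,u_t)$ that does not involve $\theta$. This vector has density $\prod_{j\le t}\pi_\theta(u_j\mid x_j)$ with respect to a fixed measure. For $G\in\{1,S_t,S_tS_t^\top\}$ and a unit vector $\xi$,
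\begin{equation}\label{eq:score}
\partial_\xi\E[Y_tG]=\E\bigl[Y_t(\partial_\xi G+\langle S_t,\xi\rangle G)\bigr].
\end{equation}
To justify this, note that the integrand on the right is bounded by $\gamma^t$ times a polynomial in $Z_t$, whose moments are bounded uniformly in $\theta$. Fubini's theorem gives \eqref{eq:score} in integrated form along each segment. The right side is continuous in $\theta$: for a truncated integrand this follows from Scheff\'e's lemma and dominated convergence, and the truncation error is uniformly small. By \eqref{eq:mgf}, the sums over $t$ may be differentiated termwise.

It follows that $\nabla\cR=\sum_t\E[Y_tS_t]$ and $\nabla^2\cR=\Sigma+\Xi$, where
\[
\Sigma\triangleq\sum_t\E[Y_tS_tS_t^\top]\succeq0,\qquad\Xi\triangleq\sum_t\E[Y_tW_t].
\]
From \eqref{eq:moments} and \eqref{eq:score},
\begin{equation}\label{eq:derivs}
\begin{gathered}
\|\nabla\cR\|\le vX,\quad\|\Xi\|\le vX,\quad\|\Sigma\|_F\le\tr\Sigma\le vX^2,\\
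\|\partial_\xi\Sigma\|_F\le v(X^3+2X^2)\le2vX^3.
\end{gathered}
\end{equation}
Thus $\|\nabla^2\cR\|\le2vX^2=\cL(v)$, which proves (i). The Cauchy--Schwarz inequality with weights $Y_t$ also gives
\begin{equation}\label{eq:cs}
\nabla\cR\nabla\cR^\top\preceq\cE(\theta)\Sigma\preceq v\Sigma.
\end{equation}

\emph{Step 3: Apply the transform.}
Now take $v=\cE(\theta)+v_0$, so that $v\le3$ and $\Lambda\le\ell$. Differentiation gives
\[
\phi'=\frac1{v\Lambda},\quad
\phi''=-\frac{\Lambda-1}{(v\Lambda)^2},\quad
\phi'''=\frac{2\Lambda^2-3\Lambda+2}{(v\Lambda)^3}.
\]
In particular, $|\phi''|\le1/(v^2\Lambda)$ and $|\phi'''|\le2/(v^3\Lambda)$. By \eqref{eq:derivs}, $\|\nabla U\|=\phi'\|\nabla\cR\|\le\nu$. Moreover,
\[
\nabla^2U=M+\phi'\Xi,\qquad M\triangleq\phi'\Sigma+\phi''\nabla\cR\nabla\cR^\top,
\]
with $\|\phi'\Xi\|\le\nu$. Since $v|\phi''|\le\phi'$, \eqref{eq:cs} shows that $M\succeq0$. Therefore $\nabla^2U\succeq-\nu I$ and
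\[
\|M\|_F\le\tr M\le\phi'\tr\Sigma\le\nu^2\Lambda\le C_0.
\]
The product rule gives
\begin{align*}
\|\partial_\xi M\|_F&\le|\phi''|\|\nabla\cR\|\|\Sigma\|_F+\phi'\|\partial_\xi\Sigma\|_F\\
&\quad+|\phi'''|\|\nabla\cR\|^3+2|\phi''|\|\nabla^2\cR\|\|\nabla\cR\|\\
&\le(1+2+2+4)X^3/\Lambda\le C_1.
\end{align*}
Integrating $\nabla^2U$ along a segment now bounds the left side of \eqref{eq:model} by $(\nu+C_1\|d\|/2)\|d\|$. This is at most $2\nu\|d\|$ when $C_1\|d\|\le2\nu$.
\end{IEEEproof}

\section{Proofs of Propositions~\ref{prop:step} and~\ref{prop:count}}
\label{app:update}

\subsection{Proof of Proposition~\ref{prop:step}}
Write $g=\gt(\theta)$ and $M=M(\theta)$.
\begin{IEEEproof}
\emph{Step 1: Show that $q$ bounds the change in $U$.}
Acceptance and \eqref{eq:model} give $\|(M-P)d\|\le4\kappa\|d\|$. Applying \eqref{eq:model} to $td$ and integrating over $t\in[0,1]$, we obtain
\begin{align}
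U(\theta^+)-U(\theta)&\le\langle\nabla U(\theta),d\rangle+\tfrac12d^\top Md+\tfrac\kappa2\|d\|^2\notag\\
&\le q(d)-\tfrac\kappa2\|d\|^2.\label{eq:upper}
\end{align}

\emph{Step 2: Bound the gain in return.}
The objective of \eqref{eq:step} is $\sigma$-strongly concave and vanishes at the feasible point $0$. Its maximum is therefore at least $\frac\sigma2\|d\|^2$, that is,
\[
\langle g,d\rangle\ge\sigma\|d\|^2+\lambda[q(d)]_+.
\]
Since $\sigma\ge\Lt$, the return increases by at least $\langle g,d\rangle-\frac\sigma2\|d\|^2$. Together with \eqref{eq:upper}, this proves (i).

\emph{Step 3: Use the optimality conditions.}
There are $\mu\in[0,\lambda]$ and $\mu'\ge0$ such that
\begin{equation}\label{eq:kkt}
g=\mu\nabla q(d)+(\sigma+\mu')d,
\end{equation}
where $\nabla q(d)=\nabla U(\theta)+Pd+6\kappa d$. Here $\mu=\lambda$ if $q(d)>0$, and $\mu'=0$ if $\|d\|<\Delta$.

Suppose $q(d)>0$. Convexity and $q(0)=0$ give $\langle\nabla q(d),d\rangle>0$. By \eqref{eq:kkt},
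\[
\|g\|>\lambda\|\nabla q(d)\|\ge\lambda\bigl(\|\nabla U(\theta)\|-(C_0+6\kappa)\Delta\bigr).
\]
The hypothesis of (ii) excludes this. Hence $q(d)\le0$ under that hypothesis, and \eqref{eq:upper} proves (ii).

If $\|d\|<\Delta$, then \eqref{eq:kkt} and \eqref{eq:residual} give
\[
\gt(\theta^+)-\mu\nabla U(\theta^+)=\gt(\theta^+)-g+\sigma d+\mu(6\kappa d-y).
\]
The norm is at most $(\Lt+\sigma+9\lambda\kappa)\|d\|\le2\sigma\Delta=\et$, which proves (iii).
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:count}}
\begin{IEEEproof}
\emph{Step 1: Count the accepted steps.}
Sum Proposition~\ref{prop:step}(i) over the accepted steps. The total gain is at most $D$, so the increases of $U$ add up to at most $D/\lambda$. A nonterminal accepted step has length $\Delta$ and gains at least $\sigma\Delta^2/2=\et^2/(8\sigma)$. There are thus at most $8\sigma D/\et^2$ such steps, and their total length is at most $4D/\et$.

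\emph{Step 2: Count the rejected steps.}
Let $E=M(\theta)-P$ and $\Psi=\|E\|_F^2$. Initially $\Psi\le C_0^2$, and always $\|E\|_F\le2C_0$. An accepted step changes $E$ by at most $C_1\|d\|$ in Frobenius norm, so it raises $\Psi$ by at most $4C_0C_1\|d\|$.

At a rejected step, write $y=Ed+z$, where $\|z\|\le\kappa\|d\|$ by \eqref{eq:model}. Then $\|Ed\|>2\kappa\|d\|$. Before projection, the new error is
\[
E\Bigl(I-\frac{dd^\top}{\|d\|^2}\Bigr)-\frac{zd^\top}{\|d\|^2}.
\]
The two terms are orthogonal in the Frobenius inner product. The squared norm is therefore
\[
\Psi-\frac{\|Ed\|^2}{\|d\|^2}+\frac{\|z\|^2}{\|d\|^2}\le\Psi-3\kappa^2.
\]
Projection does not increase it, because $\mathcal P$ is closed and convex and contains $M(\theta)$. Since $\Psi\ge0$, at most $(C_0^2+16C_0C_1D/\et)/(3\kappa^2)$ steps are rejected. Adding the accepted steps and substituting \eqref{eq:sigma} gives \eqref{eq:count}.
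\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The first two steps treat Phase~I. The last two apply Theorem~\ref{thm:geometry} and the preceding propositions to Phase~II.
\begin{IEEEproof}
\emph{Step 1: Identify step sizes that pass the Phase~I test.}
Suppose $\cE(\theta)\le v\le3$, $g=\gr(\theta)\ne0$, and $\eta\le1/\cL(v)$. Let $\bar t$ be the largest number in $[0,\eta]$ such that $\cR(\theta+tg)\le\cR(\theta)$ on $[0,\bar t]$. It is positive because $g$ is a descent direction. Theorem~\ref{thm:geometry}(i) applies on this segment and gives
\[
\cR(\theta+\bar tg)\le\cR(\theta)-\tfrac{\bar t}2\|g\|^2<\cR(\theta).
\]
Continuity forces $\bar t=\eta$, so the step is accepted. In particular, $\eta_0$ is always accepted. The step size thus has the form $2^i\eta_0$ with $i\ge0$, and rejections never outnumber acceptances.

\emph{Step 2: Count the accepted steps of Phase~I.}
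Let $\delta=\cR(\theta)-\cR^\star_\Theta\in[0,1]$, which does not increase during Phase~I. Put $n=\lceil\log_2(1/\epsilon_0)\rceil$ and $\tau_j=2^j\epsilon_0$ for $0\le j\le n$. The \emph{level} of an iterate is the least $j$ with $\delta\le\tau_j$.

A step taken at level $j$ has $\|\gr\|\ge\crk\tau_j/2$. This follows from Assumption~\ref{as:dom} for $j\ge1$ and from the loop condition for $j=0$. Also $\cE\le\beta+\tau_j\le3$ at level $j$. By Step~1, every $\eta\le1/\cL_j$ is accepted there, where
\[
\cL_j\triangleq\cL(\beta+\tau_j)\le2\nu^2\ell^2(\beta+\tau_j).
\]

Call an accepted step at level $j$ \emph{long} if $\eta>1/(2\cL_j)$, and \emph{short} otherwise. A long step lowers $\delta$ by at least $\crk^2\tau_j^2/(16\cL_j)$. The total decrease from level $j$ onward is at most $\tau_j$. The number of long steps is therefore at most
\[
\sum_{j=0}^n\frac{16\cL_j}{\crk^2\tau_j}\le\frac{32\nu^2\ell^2}{\crk^2}\Bigl(n+1+\frac{2\beta}{\epsilon_0}\Bigr).
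\]
After a short step of size $\eta$, the size $2\eta$ passes the test at every later iterate, so the step size never returns to $\eta$. The short steps thus have distinct sizes $2^i\eta_0\le1/(2\cL_0)$. Their number is at most
\[
\log_2(\cL(3)/\cL_0)\le\log_2(3/\epsilon_0)\le n+2.
\]
Now $n+2\le2\ell$. Since $\Gamma\ge\max\{1,(\beta/\er)\log2\}$, we also have $\beta/\epsilon_0=4\max\{1,\beta/\er\}\le6\Gamma$. Doubling the number of accepted steps proves \eqref{eq:Kin}.

\emph{Step 3: Prove retention and stationarity.}
The exit condition and Assumption~\ref{as:dom} give $\cR(\theta_{\Kin})\le\cR^\star_\Theta+\epsilon_0$, hence $\cE(\theta_{\Kin})\le\beta+\epsilon_0$. The function used in Phase~II is therefore $U=\phi(\cE+v_0)$ with
\[
v_0=\beta+2\epsilon_0-\cE(\theta_{\Kin})\in[\epsilon_0,2].
\]
Theorem~\ref{thm:geometry}(ii) applies with $\ell=\Lambda(\epsilon_0)$.

By Proposition~\ref{prop:count}, all iterates satisfy $U\le U(\theta_{\Kin})+\omega/2$. At a trial point, $U$ is larger by at most $\nu\Delta\le\et/(36\lambda)\le\omega/2$. Thus $U\le\phi(\beta+\er)$ at all these points. Since $\phi$ is increasing,
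\[
\cR\le\cR(\theta_{\Kin})+\er-2\epsilon_0\le\cR^\star_\Theta+\er.
\]
Proposition~\ref{prop:step}(i) gives the strict increase of the return. Since $-\nabla U$ is a positive multiple of $\gr$, Proposition~\ref{prop:step}(iii) gives \eqref{eq:goaltask}.

\emph{Step 4: Bound the length of Phase~II.}
Let $t=\er/\beta$. We have $1+\frac12\min\{1,t\}\le(1+t)^{2/3}$, by concavity on $[0,1]$ and monotonicity afterward. Therefore
\[
\frac{\beta+\er}{\beta+2\epsilon_0}=\frac{1+t}{1+\frac12\min\{1,t\}}\ge(1+t)^{1/3}.
\]
The inequality $\log z\ge1-1/z$ now gives
\[
\omega\ge\frac{\Lambda(\beta+2\epsilon_0)-\Lambda(\beta+\er)}{\Lambda(\beta+2\epsilon_0)}\ge\frac{\log(1+t)}{3\Lambda(\beta)}.
\]
Because $\Lambda(\beta)\le\Lambda(1)\log_2(2/\beta)$, we get $1/\omega\le5\Lambda(1)\Gamma$. Hence $9\lambda\kappa\le180\nu D\Lambda(1)\Gamma$, which gives the first term of \eqref{eq:kstar}. By \eqref{eq:constants}, the other terms of \eqref{eq:count} add up to
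\[
1+\frac{\nu^2\ell^2}{12}+\frac{D(18\nu^2\ell^2+12\nu^3\ell^3)}{\et}.
\]
This is at most $16D\nu^3\ell^3/\et$, since $\nu\ell\ge6$ and $D/\et\ge1$.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:softmax}}
\label{app:softmax}

For softmax policies $\zeta_\theta\le\sqrt2$, so $B=3$ is admissible. Run Phase~I without its exit test and let $\Theta$ be the set of its iterates. This set does not depend on $\crk$ or on the tolerances. Here $k$ counts accepted steps only. By Step~1 of Appendix~\ref{app:main}, there are infinitely many of them, with sizes $\eta_k\ge\eta_0$.

Let $F^\pi(x)$ be the risk of $\pi$ started at $x$, and define
\[
A^\pi(x,u)=F^\pi(x)-s(x)-\gamma(1-s(x))F^\pi(f(x,u)).
\]
Then $|A^\pi|\le1$ and $\sum_u\pi(u\mid x)A^\pi(x,u)=0$. Telescoping as in Proposition~\ref{prop:gap} gives
\begin{equation}\label{eq:pdl}
F^\pi(x)-F^{\pi'}(x)=\E_{\pi'}\Bigl[\sum_t\gamma^tw_tA^\pi(x_t,u_t)\Bigm|x_0=x\Bigr].
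\end{equation}
Let $m^\pi(x)=\E_\pi\sum_t\gamma^tw_t\mathbf 1[x_t=x]\ge\rho_0(x)$. Averaging \eqref{eq:pdl} over $\rho_0$ and differentiating at $\pi'=\pi$ shows that the $(x,u)$ entry of $\gr$ is $m^\pi(x)\pi(u\mid x)A^\pi(x,u)$. A subscript $k$ refers to the $k$th policy.

\begin{IEEEproof}
\emph{Step 1: Show that the advantages converge.}
The update multiplies $\pi_k(u\mid x)$, up to normalization, by a factor $e^{bA_k(x,u)}$ with $b=b(x,u)\ge0$. Since $Ae^{bA}\ge A$, we have $\sum_u\pi_{k+1}(u\mid x)A_k(x,u)\ge0$. By \eqref{eq:pdl}, $F_k$ is nonincreasing in every state. Hence $A_k$ has a limit $A_\infty$. The acceptance test gives $\sum_k\eta_k\|\gr(\theta_k)\|^2\le2$, so $\pi_k(u\mid x)A_k(x,u)\to0$.

\emph{Step 2: Show that $A_\infty\le0$.}
Suppose $A_\infty(x,u_+)>0$, and omit $x$ from the notation. Then $\pi_k(u_+)\to0$, and $\theta_k(u_+)$ is eventually increasing. With $t_k=\eta_km_k\pi_k(u_+)$, every action satisfies
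\begin{equation}\label{eq:logit}
\theta_{k+1}(u)-\theta_k(u)=t_ke^{\theta_k(u)-\theta_k(u_+)}A_k(u).
\end{equation}
The sum $\sum_u\theta_k(u)$ is constant. Let $\mathcal N$ be the set of actions whose logits are not bounded below. It is nonempty, since otherwise all logits would be bounded and $\pi_k(u_+)$ could not tend to zero.

Let $u\in\mathcal N$. Then $A_\infty(u)\le0$, so eventually $[A_k(u)]_+\le A_k(u_+)$. Also $\theta_k(u)\le\theta_k(u_+)$ for arbitrarily large $k$, and by \eqref{eq:logit} this inequality eventually persists. The increments of $\theta_k(u)$ are then at most $t_k$ in absolute value. It follows that $\sum_kt_k=\infty$ and $\theta_k(u_+)\to\infty$.

These increments are in fact $o(t_k)$. This is immediate if $A_\infty(u)=0$. If $A_\infty(u)<0$, then $\theta_k(u)$ eventually decreases, so the exponential in \eqref{eq:logit} tends to zero. The logits outside $\mathcal N$ are bounded below, and hence
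\[
\sum_u\theta_k(u)\ge\bigl(A_\infty(u_+)-o(1)\bigr)\sum_{j<k}t_j-O(1)\to\infty.
\]
This contradicts the constancy of the sum.

\emph{Step 3: Deduce gradient domination.}
Let $\mathcal U^\star(x)=\{u:a^\star(x,u)=0\}$ and $p_k(x)=\pi_k(\mathcal U^\star(x)\mid x)$. Let $\pi'$ be $\pi_k$ conditioned on $\mathcal U^\star(x)$ in each state. Its risk is $\cR^\star$ by the identity in Proposition~\ref{prop:gap}. By \eqref{eq:pdl} and Step~2,
\[
\cE(\theta_k)\le\max_{x,u}[A_k(x,u)]_+/(1-\gamma)\to0.
\]
Thus $\cR^\star_\Theta=\cR^\star$. Since $\cE\ge\E Y_0$ and $\rho_0$ has full support, $p_k(x)\to1$ for every $x$. Hence $\underline p=\inf_{k,x}p_k(x)>0$. Using \eqref{eq:pdl} once more,
\begin{align*}
\cE(\theta_k)&=\sum_x\frac{m^{\pi'}(x)}{p_k(x)m_k(x)}\sum_{u\in\mathcal U^\star(x)}[\gr(\theta_k)]_{x,u}\\
&\le\frac{\sqrt{|\mathcal U|}\,\|\gr(\theta_k)\|}{(1-\gamma)\,\underline p\,\min_x\rho_0(x)}.
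\end{align*}
This is Assumption~\ref{as:dom}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We use the following result of Carmon, Duchi, Hinder, and Sidford.

\begin{lemma}[{\cite[Secs.~3 and 4]{carmon}}]\label{lem:carmon}
There are an absolute constant $L_1$ and $C^\infty$ functions $\bar f_T:\mathbb R^T\to[-12T,12T]$, $T\ge1$, with $L_1$-Lipschitz gradients and the following property. For every deterministic method that queries values and gradients, there are $n$ and a matrix $V\in\mathbb R^{n\times T}$ with orthonormal columns such that its first $T$ queries to $z\mapsto\bar f_T(V^\top z)$ all have gradient norm greater than one.
\end{lemma}

The two-sided bound holds because their function is a sum of $T$ terms, each at most $e\sqrt{2\pi e}<12$ in absolute value.

\begin{IEEEproof}
\emph{Step 1: Rescale the hard function.}
For $L\ge1$, put $\varepsilon=12\et$, $T=\lfloor L/(12L_1\varepsilon^2)\rfloor$, and
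\[
h(z)=\frac{L_1\varepsilon^2}{L}\,\bar f_T\Bigl(\frac{L}{L_1\varepsilon}V^\top z\Bigr),
\]
with $h=0$ if $T=0$. Then $|h|\le1$ and $\|\nabla^2h\|\le L$. Smoothness also gives $\|\nabla h\|^2\le2L(h-\inf h)\le4L$.

In both instances below, an evaluation can be simulated with one query to $h$. By Lemma~\ref{lem:carmon}, we may choose $V$ so that the first $T$ queries have $\|\nabla h\|>12\et$. Both instances have $L\ge\Gamma/320$. It therefore suffices to verify (i) and to show that such queries fail \eqref{eq:goalrisk} or \eqref{eq:goaltask}.

The action set is $\{0,1\}$. The process starts in a state $0$ that it never revisits. The reward equals the action in that state and is zero elsewhere. The policy is uniform wherever it is not specified. Let $\sig(a)=1/(1+e^{-a})$, and note that $\sig'\ge1/10$ on $[-2,2]$.

\emph{Step 2: Treat the case $\Gamma<320$.}
Take $L=1$, $s\equiv0$, and one absorbing state besides $0$. Let $\theta=z$ and $\pi_\theta(1\mid0)=\sig(h(z))$. Then $\cR\equiv0$ and $\Jt=\sig\circ h$. The first two derivatives of the log-policy are bounded by an absolute constant, and $\|\nabla^2\Jt\|\le\frac14+\frac4{10}\le1$. Thus (i) holds with $\Theta=\mathbb R^p$. Each of the first $T$ queries has $\|\gt\|\ge\|\nabla h\|/10>\et$ and $\gr=0$, so it fails \eqref{eq:goaltask}.

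\emph{Step 3: Build the instance for $\Gamma\ge320$.}
Here $\beta=\eb$, because $\Gamma>3$. Let $N$ be the least positive integer with $\beta'\triangleq8^{-N}/4\le\beta$. Then $\beta'\ge\beta/32$ and $\log(2/\beta)\le5N$. Hence
\[
\alpha\triangleq\frac2N\log\Bigl(1+\frac{\er}{\beta'}\Bigr)\le\frac{64}N\log\Bigl(1+\frac\er\beta\Bigr)\le\frac{320}\Gamma\le1.
\]
Take $L=1/\alpha$.

The states are $0,1,\dots,N+1$ and one absorbing state. State $0$ leads to state $1$. In a state $i\in\{1,\dots,N\}$, action $1$ leads to $i+1$ and action $0$ leads to the absorbing state. State $N+1$ also leads to the absorbing state. We set $s(N+1)=1/2$ and $s=0$ elsewhere, so that $\cR^\star=0$.

For $\theta=(z,a)\in\mathbb R^n\times\mathbb R$, let $\chi=a-h(z)$ and $\psi(\chi)=\chi^2/(1+\chi^2)$. Define
\[
\pi_\theta(1\mid0)=\sig(a),\qquad
\pi_\theta(1\mid i)=\tfrac14e^{\alpha\psi(\chi)}
\]
for $1\le i\le N$. With $\gamma=1/2$,
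\[
\Jt=\sig(a),\qquad\cR=\beta'e^{N\alpha\psi(\chi)}.
\]

\emph{Step 4: Verify the assumptions.}
We have $|\psi'|\le1$, $|\psi''|\le2$, $\|\nabla\chi\|^2\le5/\alpha$, and $\|\nabla^2\chi\|\le1/\alpha$. The gradient and Hessian of $\log\pi_\theta(1\mid i)$ thus have norms at most $\sqrt5$ and $11$. The map $t\mapsto\log(1-e^t)$ has bounded first and second derivatives for $e^t\le e/4$, so the same holds for $\log\pi_\theta(0\mid i)$ with other absolute constants. In state $0$, the derivatives of the log-policy are bounded by one, and $\gt$ is $1$-Lipschitz. Assumption~\ref{as:regular} follows with an absolute constant $B$.

Let $\Theta=\{|\chi|\le1\}$. It contains $\theta_0=0$, and $\cR^\star_\Theta=\beta'\le\eb$. By the choice of $\alpha$, it equals $\{\cR\le\beta'+\er\}$, the set defined by \eqref{eq:goalrisk}. As a sublevel set, it contains the Phase~I iterates. On $\Theta$ we have $\psi\le|\psi'|$, so
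\[
\cR-\beta'=\cR\,(1-e^{-N\alpha\psi})\le\cR N\alpha|\psi'|=|\partial_a\cR|.
\]
This is Assumption~\ref{as:dom} with $\crk=1$.

\emph{Step 5: Bound the stationarity residual.}
Consider one of the first $T$ queries that satisfies \eqref{eq:goalrisk}. It lies in $\Theta$, so $|a|\le2$. Here $\gt=(0,\sig'(a))$, and $\gr$ is a multiple of $(-\nabla h(z),1)$. The distance from $\gt$ to the line spanned by the latter vector is
\[
\frac{\sig'(a)\|\nabla h(z)\|}{\sqrt{1+\|\nabla h(z)\|^2}}>\frac{12\et}{10\sqrt{1+144\et^2}}>\et,
\]
since $\et\le1/20$. The query therefore fails \eqref{eq:goaltask}.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{hao} L.~Hao, W.~Liu, and Y.~Xu, ``Cone-constrained safe policy learning with finite-step improvement guarantees,'' arXiv:2611.25426, 2026.
\bibitem{yang} Y.~Yang \emph{et al.}, ``Synthesizing control barrier functions with feasible region iteration for safe reinforcement learning,'' \emph{IEEE Trans. Autom. Control}, 2024.
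\bibitem{yu} T.~Yu \emph{et al.}, ``Gradient surgery for multi-task learning,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{gu} S.~Gu \emph{et al.}, ``Balance reward and safety optimization for safe reinforcement learning: A perspective of gradient manipulation,'' in \emph{Proc. AAAI}, 2024.
\bibitem{cao} J.~Cao, R.~Jiang, E.~Yazdandoost Hamedani, and A.~Mokhtari, ``On the complexity of finding stationary points in nonconvex simple bilevel optimization,'' arXiv:2507.23155, 2025.
\bibitem{gong} C.~Gong, X.~Liu, and Q.~Liu, ``Automatic and harmless regularization with constrained and lexicographic optimization: A dynamic barrier approach,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{ahmadi} M.~M. Ahmadi, J.~Cao, A.~Mokhtari, and E.~Yazdandoost Hamedani, ``Stochastic dynamic barrier perturbed gradient methods for nonconvex simple bilevel optimization,'' arXiv:2607.10957, 2026.
\bibitem{cortild} D.~Cortild, M.~Staudigl, J.~Peypouquet, and C.~Cartis, ``Stochastic nonconvex bilevel optimization: Improved rates without rare-visit assumption,'' arXiv:2609.06580, 2026.
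\bibitem{merchav} R.~Merchav and S.~Sabach, ``A first-order method for nonconvex simple bi-level optimization,'' arXiv:2611.39663, 2026.
\bibitem{mei21} J.~Mei, Y.~Gao, B.~Dai, C.~Szepesv\'ari, and D.~Schuurmans, ``Leveraging non-uniformity in first-order non-convex optimization,'' in \emph{Proc. ICML}, 2021.
\bibitem{vaswani} S.~Vaswani and R.~Babanezhad, ``Armijo line-search can make (stochastic) gradient descent provably faster,'' in \emph{Proc. ICML}, 2025.
\bibitem{hamilton} R.~S. Hamilton, ``A matrix Harnack estimate for the heat equation,'' \emph{Commun. Anal. Geom.}, vol.~1, 1993.
\bibitem{fletcher} R.~Fletcher, \emph{Practical Methods of Optimization}, 2nd~ed. Wiley, 1987.
\bibitem{auslender} A.~Auslender, R.~Shefi, and M.~Teboulle, ``A moving balls approximation method for a class of smooth constrained minimization problems,'' \emph{SIAM J. Optim.}, vol.~20, 2010.
\bibitem{broyden} C.~G. Broyden, ``A class of methods for solving nonlinear simultaneous equations,'' \emph{Math. Comp.}, vol.~19, 1965.
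\bibitem{jiang23} R.~Jiang, Q.~Jin, and A.~Mokhtari, ``Online learning guided curvature approximation: A quasi-Newton method with global non-asymptotic superlinear convergence,'' in \emph{Proc. COLT}, 2023.
\bibitem{jiang25} R.~Jiang, A.~Mokhtari, and F.~Patitucci, ``Improved complexity for smooth nonconvex optimization: A two-level online learning approach with quasi-Newton methods,'' in \emph{Proc. STOC}, 2025.
\bibitem{papini} M.~Papini, M.~Pirotta, and M.~Restelli, ``Smoothing policies and safe policy gradients,'' \emph{Mach. Learn.}, vol.~111, 2022.
\bibitem{bertsekas} D.~P. Bertsekas and S.~E. Shreve, \emph{Stochastic Optimal Control: The Discrete-Time Case}. Academic Press, 1978.
\bibitem{kakade} S.~Kakade and J.~Langford, ``Approximately optimal approximate reinforcement learning,'' in \emph{Proc. ICML}, 2002.
\bibitem{agarwal} A.~Agarwal, S.~M. Kakade, J.~D. Lee, and G.~Mahajan, ``On the theory of policy gradient methods: Optimality, approximation, and distribution shift,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021.
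\bibitem{mei20} J.~Mei, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans, ``On the global convergence rates of softmax policy gradient methods,'' in \emph{Proc. ICML}, 2020.
\bibitem{liu} J.~Liu, W.~Li, and K.~Wei, ``Elementary analysis of policy gradient methods,'' arXiv:2404.03372, 2024.
\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol.~184, 2020.
\end{thebibliography}

\end{document}
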